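# DYNAMIC MIXED PACKING AND COVERING: NEARLY LINEAR TIME FOR RESTRICTING UPDATES AND COMPETITIVE BOUNDS FOR GENERAL ONES

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic algorithm that maintains an $\epsilon$-approximate solution of a nonnegative linear system $Px\le e$, $Cx\ge e$, $x\in\mathbb R^n_+$ while rows are added, entries of $P$ are raised and entries of $C$ are lowered. On an input of total size $S$ it uses $O(S\epsilon^{-2}\ln(n/\epsilon)\ln S)$ arithmetic operations, whatever the magnitudes of the entries. This answers a question of Bhattacharya, Kiss and Saranurak.

The method also handles arbitrary updates, provided that all systems have solutions whose nonzero coordinates lie in known ranges. Suppose that covering rows have at most $d$ terms, and charge an offline solution sequence a given bound on the column size for every variable that it changes. For fixed $\epsilon$ and up to logarithmic factors, our running time is $S$ plus $d$ times this offline cost. The factor $d$ is essentially necessary under the Hitting Set conjecture, for algorithms polynomial in $1/\epsilon$. For linear systems and updates fixed in advance, a randomized variant in addition changes only polylogarithmically more variables than the offline sequence.

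**Keywords:** Packing and covering, dynamic algorithms, approximation algorithms, recourse.

## 1 Introduction.

We consider mixed packing and covering systems that change over time. A system has variables $x\in\mathbb R^n_+$ and rows of two kinds,

$$f_i(x)=\sum_j f_{ij}(x_j)\le a_i\quad\text{(packing)},\qquad g_i(x)=\sum_j g_{ij}(x_j)\ge b_i\quad\text{(covering)},$$

with $a_i,b_i\ge0$. The *terms* $f_{ij},g_{ij}:\mathbb R_+\to\mathbb R_+$ are nondecreasing, the $f_{ij}$ are convex, and the $g_{ij}$ are concave. A *linear system* has the form $Px\le e$, $Cx\ge e$, where $P,C\ge0$ and $e$ is the all-ones vector. For $\epsilon\in(0,1/2]$, a vector $x$ is *$\epsilon$-approximate* if $f(x)\le a$ and $g(x)\ge(1-\epsilon)b$.

An elementary operation creates or removes an empty row, inserts or deletes a term, or sets a right-hand side. An *update* is a nonempty batch of such operations, and the first update builds the initial system. After each update the algorithm must hold an $\epsilon$-approximate vector explicitly. The *size* $S$ of the input is $n$ plus the total number of elementary operations. Arithmetic on real numbers takes unit time, and so does evaluating a term or its sub- or supergradient at a positive argument.

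The static problem is well understood. The running times of Plotkin, Shmoys and Tardos [12] depend on the width of the instance. Young [13] removed this dependence for linear systems, and later reached time $\tilde O(S\epsilon^{-2})$ [14]. Jansen [10] removed it for $M$ convex and $M$ concave constraints over a general convex set, using $O(M\epsilon^{-2}\ln(M/\epsilon))$ calls to a block solver. His tools were a logarithmic potential, as in [9], and a threshold above which covering constraints are set aside. Kolmogorov [11] gives recent bounds for static mixed problems with many blocks.

Bhattacharya, Kiss and Saranurak [3] began the study of the dynamic problem. For pure packing and pure covering they obtained polylogarithmic amortized time when all updates relax the problem, and also when all updates restrict it. They gave conditional lower bounds against arbitrary updates and against non-amortized bounds. For mixed systems they could handle only relaxing updates, and they left restricting updates as an open problem.

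Bhattacharya, Buchbinder, Levin and Saranurak [2] settled the version of that problem in which only the $\ell_1$-movement of the solution is counted. Under arbitrary updates their movement is within a factor $O(\epsilon^{-1}\ln(d/\epsilon))$ of the offline optimum, where $d$ bounds the size of a covering row. They do not bound the update time, and they propose to obtain both guarantees together. Their method has been combined with rounding for several combinatorial problems [2, 6, 8]. A running time that is competitive with offline recourse was obtained for edge orientation by Brodal and Fagerberg [4].

**New Results:** An update of a linear system is *restricting* if it only adds rows, raises entries of $P$ and lowers entries of $C$. Our first theorem solves the open problem of [3].

**THEOREM 1** *There is a deterministic algorithm that maintains an $\epsilon$-approximate solution of a linear system under restricting updates, unless it stops with the correct report that the system is infeasible. Its total running time is*
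$$O(S\epsilon^{-2}\ln(n/\epsilon)\ln S).$$

Up to logarithmic factors, the whole sequence of systems thus costs as much as one run of the static algorithm in [14]. The bound does not involve the magnitudes of the entries.

For arbitrary updates we compare with an offline solution. The algorithm is given the following data:

- a bound $d\ge1$ on the number of terms in a covering row;
- weights $w_j\ge1$ such that $x_j$ never occurs in more than $w_j$ terms;
- ranges $0<\ell_j\le u_j$, with $R=\max_j u_j/\ell_j$.

A vector $y$ is *admissible* if $y_j\in\{0\}\cup[\ell_j,u_j]$ for all $j$. A *reference sequence* consists of admissible vectors $y^1,y^2,\dots$ such that $y^t$ satisfies the $t$-th system. It is not known to the algorithm. The *recourse* of a sequence of vectors is
$$\sum_{t\ge1}\ \sum_{j:\,y_j^t\ne y_j^{t-1}}w_j,\qquad y^0=0 .$$
With equal weights this is proportional to the number of changed variables. Let $W_0$ be the recourse of the reference sequence, and let $W$ be the same sum without $t=1$.

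**THEOREM 2** *There is a deterministic algorithm that maintains an $\epsilon$-approximate solution under arbitrary updates, provided that a reference sequence exists. For every reference sequence, its recourse is $O(Q)$ and its total running time is $O((S+Q)\ln S)$, where*
$$Q=\epsilon^{-2}\ln(dR/\epsilon)\Big(\sum_j w_j+\frac{dW}{\epsilon}\Big).$$
*With a different initial solution, the same holds for $Q=d\epsilon^{-3}\ln(dR/\epsilon)\,W_0$.*

So if covering rows are short, the mere existence of a rarely changing solution yields a fast dynamic algorithm. Packing rows may be dense. Randomization removes the factor $d$ from the recourse.

**THEOREM 3** *Consider a sequence of linear systems that is fixed in advance, has known size $S$ and has a reference sequence. Let $J=1+\lfloor\log_2R\rfloor$. There is a randomized algorithm whose solutions are all $\epsilon$-approximate with probability at least $1-1/S$. Its expected recourse is*
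$$O(\epsilon^{-3}\ln S\,\ln(dJ/\epsilon))\cdot W_0,$$
*and its total running time is $O\big((S+d\epsilon^{-3}\ln(dJ/\epsilon)\,W_0)\,J\ln(SJ)\big)$.*

Section 4.4 extends the method in two directions. It covers rows with coefficients of both signs, with a componentwise error and a known box. It also covers restricting updates of block-angular problems with general convex blocks, as in [10], given a solver for single blocks. Section 4.5 shows that the remaining factors $d$ are essentially necessary: unconditionally for deterministic recourse, and under the Hitting Set conjecture for time.

**Main Ideas:** As in [3], we repair one violated row at a time. There are two obstacles. A repair may touch a long row and achieve little, and every changed variable disturbs its whole column.

We overcome both with a logarithmic potential on the *variables*, weighted by the column sizes. It is a discrete form of
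$$\sum_j w_j\Big(\ln x_j+\frac{y_j}{x_j}\Big),$$
where $y$ is the unknown solution. A violated row sends charge to its variables in proportion to their contributions. Each term holds back up to one unit of charge, and a variable moves only after it has received $\Theta(w_j)$ units. The work is therefore proportional to the charge, and each unit of charge lowers the potential by $\Omega(\epsilon)$. Cutting off the influence of $y_j/x_j$ at a threshold $T$ bounds the effect of a change in $y$.

Several ingredients have earlier sources. The logarithmic potential and the thresholds are modelled on [9, 10]. Row-by-row projection in this divergence goes back to Censor and Lent [7]. Delayed propagation of small changes is used in [14]. The small uniform rate in covering rows comes from online covering [2, 5].

## 2 Potential function and rates

Throughout, let
$$\delta=\epsilon/6,\qquad \alpha=1+\delta,\qquad T=2d/\delta .$$
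We omit the index $j$ when only one variable is discussed.

### 2.1 Levels and buffers

For an integer $k$ let $\xi_k=\ell\alpha^{k-4}/T$. A variable has an integer *level* $k$. Its value is $x=\xi_k$ if $k\ge1$, and $x=0$ otherwise. Let $K$ be the least integer with $\xi_K\ge u$. Then $K=O(\epsilon^{-1}\ln(dR/\epsilon))$.

We fix *marks* $m_k$ with $m_0=0$ and *gaps* $m_{k+1}-m_k\ge2w$. Except in Section 4.3 we take $m_k=2wk$. The variable has a real *counter* $c$ with
$$m_{k-1}<c<m_{k+1}.\tag{1}$$
It begins either with a *high start* ($k=K$, $c=m_K$) or with a *low start* ($k=0$, $c=-w$).

Every packing term has one *buffer* and every covering term has two. A buffer holds an amount in $[0,1]$ and is initially empty. The *position* of the variable is
$$\pi=c+(\text{contents of its covering buffers})-(\text{contents of its packing buffers}).$$
Hence
$$c-w\le\pi\le c+2w.\tag{2}$$

To *flush* a buffer, we empty it and change $c$ so that $\pi$ stays the same. If afterwards $c\ge m_{k+1}$, the level goes up by one. If $c\le m_{k-1}$, it goes down by one. We call this a *move*. A flush changes $c$ by at most 1 and all gaps are at least 2, so one move restores (1).

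### 2.2 Rates

A packing row is *violated* if $f_i(x)>a_i$. A covering row is violated if $g_i(x)<(1-\epsilon)b_i$. To *charge* a violated row, we keep all levels fixed and let its buffers fill at the following rates.

- The buffer of a packing term has rate $x_jf_{ij}'(x_j)$.
- If $x_j<u_j$, the two buffers of a covering term have rates $x_jg_{ij}'(x_j)/b_i$ and $\delta/d$. If $x_j\ge u_j$, both rates are zero.

Primes denote sub- or supergradients, and the products are zero when $x_j=0$. Positions change only through charging.

### 2.3 Potential function

For $m_h\le s<m_{h+1}$ let $\rho(s,y)=y/(\alpha^3\xi_h)$. The potential of a variable with reference value $y$ is
$$\phi(\pi,y)=\pi+w+\int_\pi^{m_K+2w}\min\{T,\rho(s,y)\}\,ds,\tag{3}$$
and $\Phi=\sum_j\phi_j(\pi_j,y_j)$. The potential is used only in the analysis.

**LEMMA 4** *The following hold at all times.*

*(a) $-w\le\pi\le m_K+2w$ and $x\le\alpha^2u$.*

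*(b) If $x>0$, then $\alpha^{-4}y/x\le\rho(\pi,y)\le\alpha^{-1}y/x$.*

*(c) If $x=0$ and $y\ge\ell$, then $\rho(\pi,y)\ge T$.*

*Proof.* Both starting positions lie in the stated interval. The position decreases only when $k\ge1$. Then $c>0$, so $\pi>-w$ by (2). It increases only when $k<K$. Then $c<m_K$, so $\pi<m_K+2w$. It follows that $c\le\pi+w<m_{K+2}$. The level therefore never exceeds $K+1$, and $x\le\alpha^2\xi_{K-1}<\alpha^2u$.

By (1) and (2), we have $m_h\le\pi<m_{h+1}$ for some $h$ with $k-2\le h\le k+1$. This gives (b). If $x=0$, then $h\le1$ and $\rho(\pi,y)\ge\ell/(\alpha^3\xi_1)=T$. ∎

By (a), the potential is nonnegative. Put $\Gamma(y)=\phi(-w,y)$, so that $\Gamma(0)=0$. A low start has potential $\Gamma(y)$. Replacing $y$ by $y'$ raises the potential by at most $\Gamma(y')$.

**LEMMA 5** *Let row $i$ be violated by $x$, and let $y$ be an admissible vector that satisfies it. Then the sum $\Sigma$ of the rates in row $i$ is positive. While the row is charged, $\Phi$ decreases at rate at least $(\delta/\alpha)\Sigma$.*

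*Proof.* Write $\psi_j=\min\{T,\rho_j(\pi_j,y_j)\}$, so that $\phi_j$ has slope $1-\psi_j$ in $\pi_j$. For $x_j>0$ let $r_j=y_j/x_j$. Sums that involve $r_j$ run over these indices only.

*Packing rows.* Let $s_j$ be the rates. We use convexity for the terms with $x_j>0$ and monotonicity for the others:
$$0>f_i(y)-f_i(x)\ge\sum_j s_j(r_j-1).$$
Thus $\sum_j s_jr_j<\Sigma$, and in particular $\Sigma>0$. By Lemma 4(b),
$$\dot\Phi=-\sum_j s_j(1-\psi_j)\le-\Sigma+\alpha^{-1}\sum_js_jr_j\le-(\delta/\alpha)\Sigma .$$

*Covering rows.* Let $A$ be the set of variables in the row with $x_j<u_j$. For $j\in A$ let $s_j$ be the rate of the first buffer, and put $\sigma=\sum_{j\in A}s_j$. Concavity and $g_{ij}(0)\ge0$ give $x_jg_{ij}'(x_j)\le g_{ij}(x_j)$. Hence $\sigma<1-\epsilon$ and $\Sigma\le\sigma+\delta\le\alpha$. It suffices to show $\dot\Phi\le-\delta$, which also forces $\Sigma>0$. We have
$$\dot\Phi\le\sigma+\delta-\sum_{j\in A}(s_j+\delta/d)\,\psi_j.\tag{4}$$

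If $\psi_j=T$ for some $j\in A$, then (4) is at most $1+\delta-2\le-\delta$.

Otherwise $\psi_j=\rho_j(\pi_j,y_j)$ for all $j\in A$. By Lemma 4(c), $x_j=0$ then implies $y_j=0$. For variables of the row outside $A$ we have $y_j\le u_j\le x_j$. Concavity and monotonicity now give
$$\epsilon<\frac{g_i(y)-g_i(x)}{b_i}\le\sum_{j\in A}s_j(r_j-1).$$
By Lemma 4(b) and $\sigma+\epsilon\le1$,
$$\sum_{j\in A}s_j\psi_j\ge\alpha^{-4}(\sigma+\epsilon)\ge\sigma+\epsilon-4\delta .$$
So (4) is at most $5\delta-\epsilon=-\delta$. ∎

## 3 Our approximation algorithm

The algorithm is as follows.

(1) start every variable;

(2) **for** each update **do**

  (2.1) carry out its elementary operations, flushing the buffers of a term before it is deleted;

  (2.2) **while** some row $i$ is violated **do**

    (2.2.1) **if** all rates in row $i$ are zero **then** stop;

    (2.2.2) charge row $i$ until a buffer with positive rate is full;

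    (2.2.3) flush this buffer.

Whenever a flush causes a move, we recompute the values and rates of all terms of that variable. When loop (2.2) ends, $x$ is $\epsilon$-approximate. In some applications we also start new variables during step (2.1), and discard variables that have no terms left.

Let $F$ be the total amount flushed so far.

**LEMMA 6** *The gaps crossed by all moves add up to at most $2F$. The algorithm can be implemented in time $O((S+F)\ln S)$, plus $O(K)$ for each high start.*

*Proof.* Just after a start or a move we have $|c-m_k|\le w$. Before the next move, the counter must therefore travel at least half of the gap that this move crosses. This proves the first claim.

We store the value of every row and a list of the violated rows. Buffers are filled implicitly. A packing row has one clock, which runs at speed 1 while the row is charged. A covering row has two clocks, one for each kind of buffer, with speeds $1/b_i$ and $\delta/d$. Relative to its clock, the rate of a buffer depends only on its term and on $x_j$. Setting a right-hand side therefore takes constant time.

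A buffer stores its relative rate, together with its content and the clock reading when it was last touched. Each clock keeps its buffers of positive rate in a heap, ordered by the reading at which they become full. Steps (2.2.2) and (2.2.3), and every elementary operation, then take time $O(\ln S)$ apart from moves.

Each pass through (2.2) flushes one full unit, so there are at most $F$ passes. A move of $x_j$ takes time $O(w_j\ln S)$ and crosses a gap of at least $2w_j$. All moves together take time $O(F\ln S)$. A high start needs $\xi_K$, which takes time $O(K)$. ∎

## 4 Analysis of the approximation algorithm

Fix a reference sequence. In the potential we pass from $y^{t-1}$ to $y^t$ just before loop (2.2) of the $t$-th update. Let $\Psi$ be the sum of the potentials of all variables at their start, plus all increases caused by changes of reference values.

**LEMMA 7** *If a reference sequence exists, the algorithm never stops in (2.2.1), and $F\le7\Psi/\epsilon$ at all times. In particular, every loop (2.2) terminates.*

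*Proof.* Flushes and elementary operations leave all positions unchanged. Discarding a variable removes a nonnegative amount from $\Phi$. By Lemma 5, the algorithm does not stop in (2.2.1), and each unit put into the buffers lowers $\Phi$ by at least $\delta/\alpha$. Since $\Phi\ge0$, at most $(\alpha/\delta)\Psi\le7\Psi/\epsilon$ units are ever put in. No more can be flushed. ∎

### 4.1 Arbitrary updates

*Proof of Theorem 2.* We use the marks $m_k=2wk$. For $s\ge m_K$ and $y\le u$ we have $\rho(s,y)\le1$. So (3) gives
$$\phi(m_K,y)\le(2K+3)w,\qquad \Gamma(y)\le(2K+3)wT.\tag{5}$$
Let $K$ now denote the largest $K_j$. With high starts,
$$\Psi\le(2K+3)\Big(\sum_jw_j+TW\Big).$$
With low starts, $\Psi\le(2K+3)TW_0$. In both cases Lemma 7 gives $F=O(Q)$, and Lemma 6 gives the running time.

Each move of $x_j$ crosses a gap of $2w_j$, so the moves contribute at most $F$ to the recourse. High starts add $\sum_jw_j$. ∎

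### 4.2 Restricting updates

Under restricting updates, a solution of the last system satisfies all earlier ones. Thus we can take $W=0$. What remains is to do without given ranges and weights. We keep each variable in a window of polynomial ratio, and we show that each entry matters in only three windows.

*Proof of Theorem 1.* We construct a $6\epsilon$-approximate solution; the theorem follows by rescaling $\epsilon$. Let $G=n/\epsilon$. A change of an entry counts as deleting it and writing a new one.

*Windows.* Let $\hat u_j=1/\max_iP_{ij}$, with $\hat u_j=\infty$ if column $j$ of $P$ is zero. This number never increases. We store a number $u_j$, initially $\infty$, and *reset* it to $\hat u_j$ whenever $\hat u_j<u_j/G$. For finite $u_j$ put $\ell_j=u_j/G^2$. Then
$$\hat u_j\le u_j\qquad\text{and}\qquad P_{ij}\ell_j\le1/G\ \text{ for all }i.\tag{6}$$

A positive entry $v$ in column $j$ is *small* if $vu_j<1/G$, *large* if $vu_j\ge G^2$, and *medium* otherwise. By (6), no entry of $P$ is large. An entry can pass through the classes only in the order large, medium, small. Every reset divides $u_j$ by more than $G$, so an entry is medium for at most three values of $u_j$.

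*The reduced system.* We run the algorithm, with $d=n$, on a system in variables $z_j$ that contains only the medium entries. Its packing rows have right-hand side $1+\epsilon$. A covering row has right-hand side $0$ if it contains a large entry, and $1-\epsilon$ otherwise.

A variable with finite $u_j$ is represented by a *copy* with range $[\ell_j,u_j]$. The copy has a high start and weight $w=2m+2$, where $m$ is the number of medium entries in the column when the copy is created. We replace it by a new copy when $u_j$ is reset, or when the number of medium entries is about to exceed $w$.

The copies created by resets have total weight $O(S)$. Indeed, each reset is caused by a written entry, and each entry is counted in at most three of these copies. A replacement of the second kind creates weight at most $4w$, and it occurs only after at least $w/2$ new entries were written in that column. So all copies together have weight $O(S)$.

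Each column keeps its large entries in a heap, and each covering row counts its large entries. Maintaining the reduced system then takes $O(S)$ elementary operations and time $O(S\ln S)$.

*The output.* For finite $u_j$ let $x_j=z_j+\ell_j$. For $u_j=\infty$ let $x_j$ be the largest reciprocal of a positive entry ever written in column $j$, or $0$ if there is none.

A covering row with a large entry is satisfied by that entry alone. Every other covering row has value at least $(1-\epsilon)^2$. In a packing row:

- the medium entries contribute at most $1+\epsilon$ through $z$;
- the small entries contribute at most $2n/G=2\epsilon$ through $z$, since $z_j\le2u_j$ by Lemma 4(a);
- the shifts $\ell_j$ contribute at most $\epsilon$, by (6).

Hence $x/(1+4\epsilon)$ is $6\epsilon$-approximate.

*The running time.* Suppose that the current system has a solution $y$. Then $y$ satisfies all earlier systems, and $y_j\le u_j$ for every value that $u_j$ has had. Give each copy the constant reference value $\max\{y_j,\ell_j\}$.

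These values satisfy all reduced systems so far. By (6), raising $y_j$ to $\ell_j$ adds at most $\epsilon$ to a packing row. Omitting the small entries removes at most $\epsilon$ from a covering row. Lemma 7 and (5) therefore give
$$F\le\frac7\epsilon\,(2K+3)\sum_{\text{copies so far}}w=O(S\epsilon^{-2}\ln(n/\epsilon)).\tag{7}$$

We test the inequality in (7) after every flush. If it fails, or if the algorithm stops in (2.2.1), we correctly report infeasibility. In every case Lemma 6 gives the stated time. ∎

**Remark:** Tightening right-hand sides can be handled as well. We rescale a row only when its right-hand side has changed by a factor $1+\epsilon$. The stored system is then a relaxation of the true one, and its solution divided by $1+\epsilon$ is $3\epsilon$-approximate. If every right-hand side changes by a total factor of at most $V\ge2$, the size grows by a factor $O(\epsilon^{-1}\ln V)$.

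### 4.3 Changing few variables

We now space the marks in proportion to the values. This turns (3) into an entropy potential and yields a movement bound of the kind proved in [2], together with a running time. We first split the variables, so that movement can be converted into a number of changes. The conversion is standard rounding with fixed random offsets.

*Proof of Theorem 3.* Replace $x_j$ by variables $z_{jh}$ for $0\le h<J$, with sizes $v_{jh}=2^h\ell_j$. Each has range $[1,2]$ and weight $w_j$. A packing row $i$ is replaced by the two rows
$$\sum_{P_{ij}v_{jh}\le1}P_{ij}v_{jh}\,z_{jh}\le1,\qquad\sum_{P_{ij}v_{jh}>1}z_{jh}\le0.\tag{8}$$
A covering row $i$ is replaced by
$$\sum_{j,h}\min\{1,C_{ij}v_{jh}\}\,z_{jh}\ge1.\tag{9}$$

A reference value $y_j>0$ equals $v_{jh}z$ for a unique $h$ and $z\in[1,2)$. Give $z_{jh}$ this value and the other variables of $j$ the value $0$. Then (8) holds, because $P_{ij}v_{jh}\le P_{ij}y_j\le1$. Row (9) holds too: either no coefficient in use is truncated, or a truncated one satisfies the row alone.

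Run the algorithm on this system, with low starts and with $dJ$ in place of $d$. Let $H=2/(\delta\xi_1)=2\alpha^3T/\delta$ and take the marks
$$m_k=Hw\,\xi_k\quad(k\ge1),\qquad m_k=2wk\quad(k\le0).$$
All gaps are at least $2w$.

We bound $\Gamma(y)$ for $y\le2$. The interval $[-w,m_1)$ has length at most $3w/\delta$ and contributes at most $3wT/\delta\le2Hw$. Each interval $[m_k,m_{k+1})$ with $1\le k\le K$ has length $Hw\delta\xi_k$ and contributes at most $2Hw\delta$. Hence
$$\Gamma(y)\le2Hw(1+\delta K)=O(Hw\ln(dJ/\epsilon)).$$

A change of $y_j$ gives a new positive reference value to at most one $z_{jh}$. Lemma 7 therefore yields
$$F=O(H\epsilon^{-1}\ln(dJ/\epsilon)\,W_0).$$
Since $H=O(dJ\epsilon^{-2})$, Lemma 6 gives the running time. A move that changes a value by $\Delta>0$ crosses a gap of $Hw\Delta$. So Lemma 6 also gives
$$\sum_t\sum_{j,h}w_j\,|z^t_{jh}-z^{t-1}_{jh}|\le\frac{2F}{H}=O(\epsilon^{-1}\ln(dJ/\epsilon)\,W_0).\tag{10}$$

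Let $L=\lceil12\epsilon^{-2}\ln S\rceil$. Choose independent uniform offsets $\theta_{jh}\in[0,1)$ once, and put
$$Z_{jh}=\frac{\lfloor Lz_{jh}+\theta_{jh}\rfloor}{L},\qquad x_j=\sum_hv_{jh}Z_{jh}.$$
These values are updated in constant time per move. The vectors $z^t$ do not depend on the offsets, because the systems are fixed in advance. Thus $Z_{jh}$ changes at time $t$ with probability at most $L|z^t_{jh}-z^{t-1}_{jh}|$. The expected recourse is at most $L$ times (10).

We have $\mathbb E Z_{jh}=z_{jh}$, and $z_{jh}=0$ implies $Z_{jh}=0$. So $Z$ satisfies the second row in (8). The other rows have coefficients in $[0,1]$, and $LZ_{jh}$ is a fixed integer plus a Bernoulli variable. Hence $L$ times the value of such a row is a sum of independent variables in $[0,1]$.

By the Chernoff bounds, a packing row exceeds $1+\epsilon$ with probability at most $\exp(-\epsilon^2L/3)$. A covering row falls below $(1-\epsilon)^2$ with probability at most $\exp(-\epsilon^2L/4)$. Both are at most $S^{-3}$, and there are at most $S^2$ pairs of a row and a time. So with probability at least $1-1/S$, all vectors $x/(1+\epsilon)$ are $3\epsilon$-approximate. Rescaling $\epsilon$ completes the proof. ∎

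### 4.4 Coefficients of both signs and convex blocks

If the reference vector is constant, the signs of the coefficients do not matter.

**THEOREM 8** *Let rows $A_ix\le b_i$ with arbitrary real coefficients be inserted and deleted. Let a box $\prod_j[\ell_j,u_j]$ with $0<\ell_j\le u_j\le R\ell_j$ be given. There is a deterministic algorithm that maintains $x\ge0$ with*
$$Ax\le b+\epsilon|A|x,$$
*unless it stops with the correct report that the rows inserted so far have no common solution in the box. Its total time is $O(S\epsilon^{-2}\ln(R/\epsilon)\ln S)$.*

*Proof.* Take $d=1$ and high starts, and call row $i$ violated if $A_ix>b_i+\epsilon|A_i|x$. Let $s_j=|A_{ij}|x_j$. Every term has one buffer.

- If $A_{ij}>0$, it is a packing buffer. Its rate is $s_j$ if $x_j>\ell_j$, and zero otherwise.
- If $A_{ij}<0$, it is a covering buffer. Its rate is $\alpha^3s_j$ if $x_j<u_j$, and zero otherwise.

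Positions now decrease only at levels $k\ge5$. They therefore stay above $m_3$, and all $x_j$ stay positive. In (3) we replace $\min\{T,\rho\}$ by $\rho$. Lemma 4, Lemma 6 and the first bound in (5) are unaffected. We need to prove Lemma 5 again.

Let $y$ lie in the box and satisfy a violated row $i$. Let $\sigma_+$ and $\tau_+$ be the sums of $s_j$ and of $s_jy_j/x_j$ over the terms with $A_{ij}>0$ and positive rate. Define $\sigma_-$ and $\tau_-$ in the same way for $A_{ij}<0$. Terms of rate zero have $A_{ij}(y_j-x_j)\ge0$. Therefore
$$(\tau_+-\sigma_+)-(\tau_--\sigma_-)\le A_i(y-x)<-\epsilon(\sigma_++\sigma_-).$$
In particular, the total rate $\Sigma=\sigma_++\alpha^3\sigma_-$ is positive. By Lemma 4(b),
$$\dot\Phi\le-\sigma_++\alpha^3\sigma_-+\frac{\tau_+-\tau_-}{\alpha}\le-\frac\delta\alpha\,\sigma_+-\Big(\frac{1+\epsilon}{\alpha}-\alpha^3\Big)\sigma_-\le-\frac\delta\alpha\,\Sigma .$$
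The last step uses $\alpha^3(1+2\delta)\le1+6\delta$, which holds for $\delta\le1/12$.

So Lemma 7 holds for any common solution in the box. As in Section 4.2, we replace a variable by a new copy when its column outgrows its weight, and we report infeasibility if the inequality in (7) fails or the algorithm stops in (2.2.1). The total weight is $O(S)$ and $K=O(\epsilon^{-1}\ln(R/\epsilon))$, which gives the time bound. ∎

This lets us treat the general constraints of [10]. Let $B$ be a product of nonempty convex compact blocks $B_k$. We seek $x=(x^k)\in B$ with
$$f_i(x)=\sum_kf_{ik}(x^k)\le1,\qquad g_i(x)=\sum_kg_{ik}(x^k)\ge1 .$$
Here the $f_{ik}$ are convex and the $g_{ik}$ are concave. All are continuous and nonnegative, but they need not be monotone or separable. Let $N$ be the number of these functions, with at least one in each block, and let $f^k,g^k$ collect those of block $k$. A restricting update affects one block. It may shrink $B_k$, raise $f^k$ and lower $g^k$, preserving the properties above.

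A *block test* receives $k$ and vectors $a,b\ge0$. It returns one of the following:

- a point $x^k\in B_k$ with $f^k(x^k)\le(1+\epsilon)a$ and $g^k(x^k)\ge(1-\epsilon)b$;
- prices $p,q\ge0$ and a number $\lambda$ with $p^Ta-q^Tb<\lambda\le\min_{B_k}(p^Tf^k-q^Tg^k)$.

This is the static problem of [10] for one block, with a Lagrangian certificate of infeasibility. By the separation theorem, one of the two answers always exists.

**THEOREM 9** *Under $U$ restricting updates, a deterministic algorithm maintains $x\in B$ with $f(x)\le(1+O(\epsilon))e$ and $g(x)\ge(1-O(\epsilon))e$, unless it correctly reports infeasibility. It makes $O(U+N\epsilon^{-2}\ln(N/\epsilon))$ block tests in total, independently of the width.*

*Proof.* We run the algorithm of Theorem 8 on *quotas* $a_{ik}$ and $b_{ik}$, one for each function. They have weight 2 and range $[\ell,1]$, where $\ell=\epsilon/N$. The permanent rows are $\sum_ka_{ik}\le1+\epsilon$ and $-\sum_kb_{ik}\le-1$. In addition, each block has at most one *cut*.

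Before each pass through (2.2), we treat every block that is untested, or whose data or quotas have changed since its last test. We delete its cut, if it has one. Then we test the block with the vectors $(1+\epsilon)a^k$ and $\max\{0,(1-\epsilon)b^k-\ell e\}$.

If a point is returned, we store it. If prices are returned, we may assume that $q$ vanishes wherever the second vector does, since $g^k\ge0$. We insert the cut
$$q^Tb^k-p^Ta^k\le\ell\,q^Te-\lambda .$$
By the choice of the test vectors, the current quotas violate it by more than $\epsilon(p^Ta^k+q^Tb^k)$.

When the loop ends, no row is violated, so no cut is present. Every block then has a stored point for its current quotas. These points satisfy
$$f_i(x)\le\frac{(1+\epsilon)^3}{1-\epsilon},\qquad g_i(x)\ge\frac{(1-\epsilon)^2}{1+\epsilon}-\epsilon .$$

Suppose that the current problem has a solution $y$. Using the current functions, put
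$$a^*_{ik}=\max\{\ell,f_{ik}(y^k)\},\qquad b^*_{ik}=\max\{\ell,\min\{1,g_{ik}(y^k)\}\}.$$
These quotas lie in the box and satisfy the permanent rows. They also satisfy every cut made so far, because the updates are restricting and so $\lambda\le p^Ta^{*k}-q^T(b^{*k}-\ell e)$. Lemma 7 gives $F=O(N\epsilon^{-2}\ln(N/\epsilon))$, and we report infeasibility as before. The number of tests is at most the number of blocks, plus $U$, plus the number of moves. There are at most $F$ moves. ∎

### 4.5 The factor $d$

The Hitting Set conjecture [1] concerns two lists of $n$ subsets of a universe of size $D\le c\log n$. The task is to decide whether some set in the first list meets every set in the second. The conjecture states that there is no $\gamma>0$ such that, for every $c$, this can be done in time $O(n^{2-\gamma})$. We allow randomized algorithms with bounded error.

**THEOREM 10** *(a) Let $d\ge2$. For every deterministic algorithm there are arbitrarily long sequences of linear systems, with $R=1$ and all $w_j=2$, on which its recourse is $\Omega(d)\cdot W_0$.*

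*(b) Assume the Hitting Set conjecture, and let $\gamma\in(0,1)$. No algorithm maintains an $\epsilon$-approximate solution in total time $(S+d^{1-\gamma}W_0)\,\mathrm{poly}(\epsilon^{-1},\ln S)$ on all inputs that have a reference sequence. This holds even for $0/1$ matrices and $R=1$.*

*Proof.* (a) This is the usual paging argument. The only covering row is $x_1+\dots+x_d\ge1$. Each update replaces the only packing row by $4d\,x_j\le1$, where $x_j$ is the algorithm's largest variable. Since $x_j\ge1/(2d)$, the algorithm must change it. A reference sequence can use a unit vector whose index is not chosen in the next $d-1$ updates. It changes at most two variables per $d-1$ updates.

(b) Let the lists be $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. Take the covering rows $x_0\ge1$ and $x_1+\dots+x_n\ge1$. For each element $v$ of the universe, the $t$-th system has the packing row
$$[v\in X_t]\,x_0+\sum_{j:\,v\in Y_j}x_j\le1 .$$
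Here $d=n$, $S=O(nD)$ and $w_j=D+1$. Let $\epsilon=1/(2D+4)$.

If every $X_t$ misses some $Y_j$, then setting $x_0=x_j=1$ and all other variables to zero gives a reference sequence with $W_0=O(nD)$.

If some $X_t$ meets every $Y_j$, then the $t$-th system has no $2\epsilon$-approximate solution. For such a solution, the rows with $v\in X_t$ would give
$$1-2\epsilon\le\sum_{j\ge1}x_j\le D(1-x_0)\le2\epsilon D,$$
which is false.

Run the supposed algorithm for the time that it is allowed in the first case. Round its values down to multiples of $\epsilon/n$, and check that every rounded solution is $2\epsilon$-approximate. This costs $O(D)$ operations per changed variable and per update. A hitting set exists exactly when the run does not finish or a check fails, up to the error probability of the algorithm. The total time is $O(n^{2-\gamma/2})$ for every fixed $c$, which contradicts the conjecture. ∎

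## 5 Concluding Remarks

Together with [3], Theorem 1 shows that mixed linear systems admit polylogarithmic amortized update time, for fixed $\epsilon$, under monotone updates in either direction. Theorems 2 and 3 bound the extra cost of arbitrary updates by the recourse of an offline solution.

All our time bounds are amortized and count operations on real numbers. Theorems 2 and 3 assume that every system has a solution within known ranges. We do not know whether their powers of $1/\epsilon$ are optimal, or whether Theorem 9 has a competitive version for arbitrary updates of the blocks.
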